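# Spurious minima in the reconstruction of bright, oversampled images corrupted by Poisson noise and Gaussian noise with a random offset

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2008, Benvenuto *et al* proved that the negative log-likelihood of an image corrupted by Poisson noise and independent Gaussian read-out noise is convex. They deduced that the expectation-maximization (EM) iteration can converge only to a maximum-likelihood solution. We show that these results cannot be extended to read-out noise containing a small Gaussian offset common to all pixels, even for typical data. Let $N$ be the number of pixels and $\tau^2$ the variance of the offset, assumed bounded. We assume that the imaging matrix preserves constants and has rank at most $\beta N$, with $\beta<1$, and that all expected counts are of the order of a sufficiently large number $\lambda$. If $\tau^2N$ exceeds a large multiple of $\lambda^2$, then, with probability $1-O(1/N)$, the negative log-likelihood has at least a constant times $(\tau^2\lambda N)^{1/3}$ non-global local minima. Each confines the EM iteration for an open set of initial guesses and has a flux error per pixel of order $(\tau^2\lambda N)^{1/3}$. We also prove that no limit of the iteration has a flux error of larger order. The results hold for every positive variance of the independent read-out noise, with constants that depend on it and are not made explicit. They apply to deconvolution with an oversampled band-limited point spread function and to multiple images sharing the same offset.

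## 1. Introduction

The maximum-likelihood (ML) approach to image reconstruction requires a model of the detector. In the model of Snyder *et al* [9], each pixel records a Poisson number of photoelectrons plus Gaussian read-out noise. The expectation-maximization (EM) method [4] then leads to a multiplicative iteration [7, 9]. Benvenuto *et al* [1] proved that the negative log-likelihood is convex and that the limit of the iteration, when it exists, is an ML solution. Convexity is also the basis of the later splitting methods of Chouzenoux *et al* [3].

These results require the mean of the read-out noise to be known. If it is known only up to a Gaussian error, the noise remains additive, Gaussian and independent of the signal, but acquires a weak correlation between pixels. One might expect this to be harmless, since lemma 1 of [1] allows an arbitrary additive noise vector. That lemma, however, concerns concave likelihoods, whereas the Poisson likelihood is only log-concave. Convexity rests instead on lemma 2 of [1], which is applied pixel by pixel. In this paper we determine how badly the conclusions can fail when the pixels share an offset.

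Let $\mathcal C$ be the cone of the non-negative objects $x=\{x_j\}_{j\in R}$, let $y=\{y_i\}_{i\in S}$ be the detected image, and set $N=\operatorname{card}S$. We write $\mathbf 1$ for a vector of ones and assume that the imaging matrix satisfies

$$
H_{i,j}\ge0,\qquad h:=H^T\mathbf 1>0,\qquad H\mathbf 1=\mathbf 1,\qquad \operatorname{rank}H\le\beta N, \tag{1}
$$

with $\beta<1$. The last condition is what we mean by oversampling. The background $b\ge0$ is known, and the true object $x^\circ\in\mathcal C$ satisfies

$$
\lambda\le\lambda_i:=(Hx^\circ+b)_i\le\kappa\lambda,\qquad i\in S. \tag{2}
$$

The data are

$$
y_i=n_i+\sigma g_i+\tau g_0,\qquad \sigma>0,\quad 0<\tau\le\tau_0, \tag{3}
$$

where $n_i$ is Poisson with mean $\lambda_i$, the variables $g_i$ and $g_0$ are standard Gaussian, and all of them are independent. The model of [1] corresponds to $\tau=0$.

Let $\phi_\sigma$ be the centred Gaussian density with variance $\sigma^2$, and set

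$$
\pi_s(n)=\frac{e^{-s}s^n}{n!},\qquad f(s;t)=\sum_{n=0}^{\infty}\pi_s(n)\,\phi_\sigma(t-n). \tag{4}
$$

With $s_i=(Hx+b)_i$, the exact likelihood and its negative log are

$$
L(x)=\int\phi_\tau(u)\prod_{i\in S}f(s_i;y_i-u)\,du,\qquad J(x)=-\ln L(x). \tag{5}
$$

We denote by $\bar s$ the mean of the $s_i$, and we define the flux error per pixel and a critical scale by

$$
P(x)=\frac1N\sum_{i\in S}(Hx-Hx^\circ)_i,\qquad K_*=(\tau^2\lambda N)^{1/3}. \tag{6}
$$

Our main results are the following. Assume (1)–(3), with $\lambda$ and $K_*/\lambda$ sufficiently large. Then, with probability $1-O(1/N)$, the function $J$ has at least a constant times $K_*$ non-global local minima, with flux errors of order $K_*$ (proposition 1). Moreover, no point satisfying the Karush–Kuhn–Tucker (KKT) conditions has a flux error of larger order (proposition 3). The data are drawn from the same model that defines $J$, and both $H$ and the object are arbitrary subject to (1) and (2).

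The closest observation known to us is due to Hendrickson and Haefner [5], who apply EM to the calibration of a single pixel with sub-electron read-out noise. In their simulations, an initial bias that is wrong by one electron spoils the final estimate of the exposure. For Gaussian mixtures with unknown means, bad local maxima were constructed by Jin *et al* [6], using suitably placed components. We know of no earlier bound on the number or size of spurious minima for the problem (5).

Section 2 constructs the spurious minima. Section 3 shows that they confine the EM iteration and proves the upper bound on the flux error. Section 4 applies the results to deconvolution and gives an example in which the iteration converges to a wrong limit from every sufficiently bright initial guess. Section 5 discusses the limitations of the results. Two technical lemmas are proved in the appendix.

## 2. The existence of spurious minima

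Throughout, $c$ and $C$ denote positive constants that depend only on $\sigma,\tau_0,\beta,\kappa$ and may change from line to line. We assume $\lambda\ge\lambda_0$, where $\lambda_0\ge\max\{1,\tau_0\}$ depends on the same parameters and is chosen after all the other constants. We set $t_+=\max\{t,0\}$ and $d(u,v)=u\ln(u/v)-u+v$, and we recall that

$$
(\sqrt u-\sqrt v)^2\le d(u,v)\le(u-v)^2/v. \tag{7}
$$

The likelihood is a sum, over the vectors of counts, of Poisson probabilities multiplied by summable Gaussian weights. By dominated convergence, $L(x)\to0$ as $x\to\infty$ in $\mathcal C$. Hence $J$ has compact sublevel sets and ML solutions exist. Since $H$ may have a null space, local minima need not be isolated, and we use the following definition.

A *trap* is a non-empty compact set $X\subset\mathcal C$ such that $J$ has a constant value greater than $\min J$ on $X$, and strictly larger values on the rest of some neighbourhood of $X$ in $\mathcal C$.

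We begin with a single pixel. Let $\nu(s;t)$ be the mean of the probability distribution proportional to $\pi_s(n)\phi_\sigma(t-n)$, and set

$$
Q(s;t)=\frac{f(s;t-1)}{f(s;t)},\qquad \theta(t)=\sum_{n\in\mathbb Z}\phi_\sigma(t-n).
$$

The function $Q$ is the quotient $q/p$ of [1].

**Lemma 1.** *The following properties hold for $s\ge0$ and $t\in\mathbb R$.*

*(a) We have $\nu=sQ$ and $\partial_s\ln f=Q-1$. Moreover,*

$$
0\le\partial_t\nu\le C,\qquad |\partial_t^2\ln f|\le C,\qquad 0\le\partial_t\ln Q\le \frac{C}{1+\nu}.
$$

*(b) We have $|\nu-t+\sigma^2\ln Q|\le C$ and $\nu\le t_++s/2+C$. If $0<t/3\le s\le3t$, then $|\nu-t|\le C$.*

*(c) We have $f\le Ce^{-s/2}2^t$. If $t\ge4\sigma^2$, then $f\le Ct^{-1/2}\exp[-\frac12(\sqrt s-\sqrt t)^2]$.*

*(d) For $0<\varepsilon\le1/2$, and with $s>0$ in the second inequality,*

$$
\ln\frac{f(s+\varepsilon;t)}{f(s;t)}\ge\varepsilon\ln Q-\varepsilon^2,\qquad
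\ln\frac{f(s+\varepsilon;t)}{f(s;t)}\ge\varepsilon(Q-1)-\frac{\varepsilon^2Q}{2s}. \tag{8}
$$

*Moreover,*

$$
\ln\frac{f(s+1;t+1)}{f(s;t)}\ge-\frac C{1+\nu}. \tag{9}
$$

*(e) The difference $\partial_t^2\ln f(s;t)-(\ln\theta)''(t)$ tends to zero as $t\to\infty$ and $s/t\to1$.*

Next, consider the smooth function of period one

$$
\Theta(r)=\int_0^1\theta(u)\ln\theta(u+r)\,du.
$$

The function $\theta$ is a probability density on $[0,1]$, and its first Fourier coefficient $e^{-2\pi^2\sigma^2}$ is not zero. Thus $\theta(\cdot+r)\ne\theta$ for $r\notin\mathbb Z$, and Jensen's inequality gives $\Theta(r)<\Theta(0)$ for these $r$. Also $\Theta''(0)=-\int_0^1\theta'^2/\theta<0$.

It follows that there are $\eta,\gamma>0$, depending only on $\sigma$, with the following property. Let $I_j=[j-\frac12,j+\frac12]$, $j\in\mathbb Z$. If $|\psi'-\Theta'|\le\eta$ and $|\psi''-\Theta''|\le\eta$ on $I_j$, then $\psi$ has a unique maximum point $r_j$ in $I_j$, and

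$$
\psi(r)\le\psi(r_j)-\gamma(r-r_j)^2,\qquad r\in I_j. \tag{10}
$$

Indeed, for small $\eta$ we have $\psi''\le-c$ on a fixed neighbourhood of $j$, and $\psi\le\psi(j)-c$ on the rest of $I_j$.

We now specify the data to which our results apply. We set $t_i=n_i+\sigma g_i$, $r_0=\tau g_0$ and $\alpha=(1-\beta)/2$.

**Lemma 2.** *There is a constant $a>0$ such that the following properties hold with probability at least $1-C/N$.*

*(a) We have $\sum_i(n_i-\lambda_i)^2\le2\kappa\lambda N$, $\sum_i g_i^4\le4N$ and $|r_0|\le K_*$. In particular, $\sum_i(t_i-\lambda_i)^2\le C\lambda N$.*

*(b) For every $r\in\mathbb R$, $\ \big|N^{-1}\sum_i(\ln\theta)''(t_i+r)-\Theta''(r)\big|\le\eta/12$.*

*(c) For every $x\in\mathcal C$ and $r\in\mathbb R$, at least $\alpha N$ pixels satisfy $|s_i-t_i-r|>a\sqrt\lambda$.*

We call such data *typical* and keep them fixed. The rest of the argument is deterministic.

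The substitution $u=r_0-r$ in (5) gives

$$
L(x)=\frac1{\sqrt{2\pi}\,\tau}\int e^{NG(x,r)}dr,\qquad
G(x,r)=\frac1N\sum_i\ln f(s_i;t_i+r)-\frac{(r-r_0)^2}{2\tau^2N}. \tag{11}
$$

The effect of shifting the offset by one electron is measured by

$$
D(x,r)=G(x,r-1)-G(x,r)=\frac1N\sum_i\ln Q(s_i;t_i+r)+\frac{r-r_0-\frac12}{\tau^2N}. \tag{12}
$$

By lemma 1(a), $\partial_rD\ge1/(\tau^2N)$. Hence $D(x,\cdot)$ has a unique zero, which we denote by $k=k(x)$.

**Lemma 3.** *For every $x\in\mathcal C$,*

$$
\int_{\mathbb R}(1+|r-k|^3)\,e^{NG(x,r)}dr\le C\int_{k-1}^ke^{NG(x,r)}dr. \tag{13}
$$

*If $\tau^2N\ge1$, then, for every $x\in\mathcal C$ and $r\in\mathbb R$,*

$$
L(x)\ge\frac c{\tau\sqrt N}\,e^{NG(x,r)}. \tag{14}
$$

**Proof.** For $r\in[k-1,k]$ and integers $j\ge1$, we have $ND(x,r+j)\ge(j-1)/\tau^2$ and $ND(x,r-j+1)\le-(j-1)/\tau^2$. By summation,

$$
NG(x,r\pm j)\le NG(x,r)-\frac{j(j-1)}{2\tau_0^2},
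$$

and (13) follows. If $\tau^2N\ge1$, then $\partial_r^2G\ge-C$ by lemma 1(a). Therefore $G(x,r')\ge G(x,r)-C(r'-r)^2$ for all $r'$ on at least one side of $r$. Integration over that side gives (14). □

In the rest of this section we assume $K_*\ge2\lambda$. Then

$$
\frac1{\tau^2N}=\frac\lambda{K_*^3}\le\frac1{K_*^2}\le1,\qquad K_*\le\tau_0\sqrt N. \tag{15}
$$

For $r\ge\lambda$, let $S_r=\{i:|t_i-\lambda_i|\le r/2\}$. On $S_r$ we have $r/2\le t_i+r\le(\kappa+2)r$. By lemma 2(a), at most $CN/r$ pixels lie outside $S_r$.

**Lemma 4.** *For every integer $l$ with $\lambda\le l\le K_*$,*

$$
G(x^\circ+l\mathbf 1,l)\ge-\tfrac12\ln l-C. \tag{16}
$$

*For every $x\in\mathcal C$ and $r\ge\lambda$,*

$$
G(x,r)\le-\tfrac12\ln r+C-\frac1{2N}\sum_{i\in S_r}\big(\sqrt{s_i}-\sqrt{t_i+r}\,\big)^2. \tag{17}
$$

*Finally, there is a constant $C_1$ such that $\bar s\ge C_1\lambda$ implies*

$$
\sup_rG(x,r)\le-\tfrac12\ln\bar s+C,\qquad J(x)-\min J\ge\frac N2\ln\frac{\bar s}\lambda-CN. \tag{18}
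$$

**Proof.** Keeping one term of the series (4), and using (7) and $\pi_n(n)\ge1/(e\sqrt n)$, we get

$$
\ln f(\lambda_i+l;t_i+l)\ge-\tfrac12\ln(n_i+l)-\frac{(n_i-\lambda_i)^2}l-\frac{g_i^2}2-C.
$$

We average over $i$, using lemma 2(a) and the concavity of the logarithm. The quadratic term in (11) is bounded by (15), since $|l-r_0|\le2K_*$. This proves (16).

Inequality (17) follows from the second bound of lemma 1(c) on $S_r$ and from $f\le C$ elsewhere, because $r^{-1}\ln r$ is bounded.

Choose $C_1\ge4$ so that the mean of the $t_i$ is at most $C_1\lambda/8$. For $r\ge\bar s/4$, the first bound in (18) follows from (17). For $r<\bar s/4$, the first bound of lemma 1(c) gives $G(x,r)\le C-\bar s/8$, which suffices. To obtain the second bound in (18), note that $L(x)\le C\tau^{-1}\exp[N\sup_rG(x,r)]$ by (13), and bound $\max L$ from below by (14) and (16), with $l=\lceil\lambda\rceil$. □

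We shall find a trap by maximizing $G$ under a lower bound on $r$. For an integer $l$, let

$$
m_l(x)=\max_{r\ge l-1/2}G(x,r),\qquad \mu_l=\sup_{x\in\mathcal C}m_l(x).
$$

Since $G(x,r)\to-\infty$ as $r\to\infty$, uniformly in $x$, the maximum is attained and $m_l$ is continuous. By (16) and (17),

$$
\big|\mu_l+\tfrac12\ln l\big|\le C,\qquad 2\lambda\le l\le K_*. \tag{19}
$$

The next lemma is the central step. It shows that, when $x$ nearly maximizes $m_l$, the excluded values of $r$ do not change the order of magnitude of the likelihood.

**Lemma 5.** *There are constants $\omega,c_1\in(0,1]$ with the following property. Let $l$ be an integer with $2\lambda\le l\le\omega K_*$, and set $\delta_l=c_1\lambda^2/l^3$. If $m_l(x)\ge\mu_l-\delta_l$, then*

$$
l/16\le\bar s\le Cl,\qquad m_{l+1}(x+\mathbf 1)\ge m_l(x)-C/l, \tag{20}
$$

$$
L(x)\le\frac C{\tau\sqrt N}\,e^{Nm_l(x)}. \tag{21}
$$

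**Proof.** Let $r^*\ge l-\frac12$ attain $m_l(x)$, and set $z_i=t_i+r^*$ and $W=[r^*-3,r^*+3]$. Until $c_1$ and $\omega$ are chosen, we use only $m_l(x)\ge\mu_l-1$ and $l\le K_*$.

*Step 1: most pixels are roughly fitted.* From (17) and (19),

$$
l/2\le r^*\le Cl,\qquad \sum_{i\in S_{r^*}}(\sqrt{s_i}-\sqrt{z_i})^2\le CN.
$$

For $0<\zeta\le1/2$, call a pixel $\zeta$-good if $i\in S_{r^*}$ and $|s_i/z_i-1|\le\zeta$. Any other pixel of $S_{r^*}$ contributes at least $c\zeta^2l$ to the last sum. Hence at most $CN/(\zeta^2l)$ pixels fail to be $\zeta$-good. When $\zeta=1/2$ we simply say good.

By lemma 1(b), at a good pixel and for $r\in W$,

$$
|\nu(s_i;t_i+r)-z_i|\le C,\qquad cl\le\nu(s_i;t_i+r)\le Cl,\qquad l/8\le s_i\le Cl. \tag{22}
$$

At least half of the pixels are good, so that $\bar s\ge l/16$. The bound $\bar s\le Cl$ follows from (18) and (19).

For $r\in W$, the mean over all pixels of $1/(1+\nu(s_i;t_i+r))$ is at most $C/l$. Therefore (9) and (15) give $G(x+\mathbf 1,r^*+1)\ge G(x,r^*)-C/l$, which completes the proof of (20). Likewise, lemma 1(a) and (15) give

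$$
0<\partial_rD(x,r)\le C/l,\qquad r\in W. \tag{23}
$$

*Step 2: a shift by one electron is unfavourable.* Set $Q_i=Q(s_i;z_i)$. At a good pixel, $Q_i=\nu(s_i;z_i)/s_i\le C$. By lemma 2(c) and (22), at least $\alpha N/2$ good pixels satisfy $|Q_i-1|\ge c\sqrt\lambda/l$, and hence

$$
Q_i-1-\ln Q_i\ge c\lambda/l^2.
$$

At all other pixels the left-hand side is non-negative. We apply the second inequality in (8) to the good pixels, and the first one to the remaining pixels, whose number is at most $CN/l$. Since $H\mathbf 1=\mathbf 1$, we obtain constants $c_2\le1\le C_2$ such that

$$
G(x+\varepsilon\mathbf 1,r^*)-G(x,r^*)\ge\varepsilon\Big[\frac1N\sum_i\ln Q_i+\frac{c_2\lambda}{l^2}-\frac{C_2\varepsilon}l\Big],\qquad 0<\varepsilon\le\tfrac12.
$$

Choose $\varepsilon=c_2\lambda/(4C_2l)$ and $c_1=c_2^2/(16C_2)$. The left-hand side is at most $\mu_l-m_l(x)\le\delta_l=\varepsilon c_2\lambda/(4l^2)$. Consequently

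$$
\frac1N\sum_i\ln Q_i\le-\frac{c_2\lambda}{2l^2}.
$$

At $r=r^*$, the last term of (12) is at most $C\lambda/K_*^2\le C\omega^2\lambda/l^2$. For $\omega$ small enough we conclude that

$$
D(x,r^*)\le-\frac{c_2\lambda}{4l^2}. \tag{24}
$$

On the other hand, $D(x,r^*+1)\ge0$ by the maximality of $r^*$. Thus $r^*<k\le r^*+1$.

*Step 3: fractional shifts do not help.* Apply lemma 1(e) to the $l^{-1/4}$-good pixels. The other pixels are at most $CN/\sqrt l$ in number, and both $\partial_t^2\ln f$ and $(\ln\theta)''$ are bounded. Using lemma 2(b) and (15), we obtain, for $\lambda_0$ large,

$$
|\partial_r^2G(x,r)-\Theta''(r)|\le\eta/6,\qquad r\in W.
$$

The function $G(x,\cdot)-\Theta$ takes the same value at $k-1$ and at $k$, so its derivative vanishes somewhere in $W$. Hence $|\partial_rG-\Theta'|\le\eta$ on $W$.

Choose an integer $j\ge l$ with $r^*\in I_j$. Property (10) applies to $G(x,\cdot)$ on each of $I_{j-1}$, $I_j$ and $I_{j+1}$. The maximum on $I_j$ is attained at $r^*$, and the maximum on $I_{j+1}$ is at most $m_l(x)$. For $r\in I_j$, equations (10), (23) and (24) give

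$$
\begin{aligned}
G(x,r-1)&=G(x,r)+D(x,r)\\
&\le m_l(x)-\gamma(r-r^*)^2+\frac Cl|r-r^*|-\frac{c_2\lambda}{4l^2}\\
&\le m_l(x)+\frac{C^2/\gamma-c_2\lambda}{4l^2}.
\end{aligned}\tag{25}
$$

For $\lambda_0$ large, the maximum on $I_{j-1}$ is therefore also at most $m_l(x)$. By (10), the integral of $e^{NG}$ over the three intervals is at most $CN^{-1/2}e^{Nm_l(x)}$. Their union contains $[k-1,k]$, so (13) yields (21). □

**Proposition 1.** *Fix $\sigma,\tau_0>0$, $\beta\in(0,1)$ and $\kappa\ge1$. There are positive constants $\lambda_0,c_0,C_0$ such that, under (1)–(3) with $\lambda\ge\lambda_0$, the following holds for all typical data, and hence with probability at least $1-C_0/N$. For every $K$ with*

$$
C_0\lambda\le K\le c_0K_*,
$$

*the function $J$ has at least $c_0K$ traps, with pairwise different values of $J$. Every point of these traps satisfies*

$$
c_0K\le P(x)\le C_0K,\qquad J(x)-\min J\ge\frac N4\ln\frac K\lambda. \tag{26}
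$$

**Proof.** We take $c_0\le1$ and $C_0\ge2$, so that there is nothing to prove unless $K_*\ge2\lambda$.

For $2\lambda\le l\le\omega K_*$, let $X_l$ be the set of the minimum points of $J$ on the non-empty closed set

$$
U_l=\{x\in\mathcal C:\ m_l(x)\ge\mu_l-\delta_l\},
$$

and let $J_l$ be the minimum value. The set $X_l$ is non-empty and compact. Inequalities (14) and (21) imply

$$
\big|J_l+N\mu_l-\ln(\tau\sqrt N)\big|\le C,\qquad m_l(x)\ge\mu_l-C/N\quad\text{for }x\in X_l. \tag{27}
$$

Now $N\delta_l\ge c_1\lambda^2N/K_*^3\ge c_1\lambda/\tau_0^2$, and this exceeds the constant in (27) for $\lambda_0$ large. Thus $X_l$ lies in the set $\{m_l>\mu_l-\delta_l\}$, which is open in $\mathcal C$, and $J>J_l$ on the rest of this set.

Let $A$ be a large integer constant, let $l_0=\lceil K\rceil$, and consider $l_0\le l\le Al_0$. These values of $l$ are allowed if $c_0\le\omega/(2A)$. For $x\in X_l$, equation (20) gives $K/16\le\bar s\le CAK$. Since $\bar s-\kappa\lambda\le P(x)\le\bar s$, the first part of (26) holds for $C_0$ large and $c_0$ small. The second part follows from (18), again for $C_0$ large. In particular, each $X_l$ is a trap.

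It remains to count the values $J_l$. Letting $m_l(x)\to\mu_l$ in (20), we get $0\le\mu_l-\mu_{l+1}\le C/l$. By (27) and (15),

$$
|J_{l+1}-J_l|\le CN/K,\qquad l_0\le l<Al_0.
$$

By (19) and (27), we can fix $A$ so that

$$
J_{Al_0}-J_{l_0}\ge N\big(\tfrac12\ln A-C\big)\ge N.
$$

A sequence that rises by $N$, in steps not exceeding $CN/K$, takes at least $K/C$ different values. □

**Remark.** The following heuristic, which is not used in the proofs, explains the exponent $1/3$. Consider a uniform field and a very small $\sigma$. The data then determine the counts up to a common integer $l$, and the best fit to the counts $n_i+l$ is their mean $s$. For $l\gg\lambda$,

$$
\prod_i\frac{\pi_s(n_i+l-1)}{\pi_s(n_i+l)}=\prod_i\frac{n_i+l}s\approx\exp\Big(-\frac{N\lambda}{2l^2}\Big).
$$

Thus the gap between the geometric and the arithmetic mean favours $l$ over $l-1$. The law of the offset favours $l-1$ by a factor of about $e^{l/\tau^2}$. The first effect prevails until $l^3$ reaches the order of $\tau^2\lambda N$. For a general $H$, the rank condition ensures that enough of the photon noise remains unfitted to produce a gap of the same order.

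## 3. The iterative algorithm

For a given $x$, let $\langle\cdot\rangle$ denote the average over $r$ with density proportional to $e^{NG(x,r)}$, and set $\hat Q_i=\langle Q(s_i;t_i+r)\rangle$. By lemma 1(a), $\nabla J=h-H^T\hat Q$. The analogue for the model (3) of the EM algorithm studied in [1] is

$$
x^{(p+1)}=T(x^{(p)}),\qquad T(x)=\frac xh\,H^T\hat Q=x-\frac xh\,\nabla J(x),\qquad x^{(0)}>0, \tag{28}
$$

where products and quotients are taken componentwise. The map $T$ is continuous on $\mathcal C$ and preserves strict positivity.

The iteration has the usual descent property [4]. Indeed, $L(x)=e^{-h\cdot x}F(x)$, where $F$ is an everywhere convergent power series with non-negative coefficients. Hence $\ln F$ is convex in the variables $\ln x_j$, and its gradient in these variables is $hT(x)$. The tangent inequality gives, for $x>0$,

$$
J(T(x))\le J(x)-\sum_jh_j\,d\big(T(x)_j,x_j\big)\le J(x). \tag{29}
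$$

By continuity, $J\circ T\le J$ on the whole of $\mathcal C$. The next result is a version of the standard capture argument for descent methods [2].

**Proposition 2.** *Every neighbourhood of a trap contains a neighbourhood that $T$ maps into itself. In particular, for a non-empty open set of positive initial guesses, all the iterates remain near the trap and $J(x^{(p)})$ never falls below its value on the trap.*

**Proof.** Let $X$ be a trap and $J_X$ its value. Take an arbitrarily small bounded neighbourhood $O$ of $X$, open in $\mathcal C$, such that $J>J_X$ on $\overline O\setminus X$. The points of $X$ are local minima, hence fixed points of $T$. Thus $O\cap T^{-1}(O)$ is an open neighbourhood of $X$.

The compact sets $X_\varepsilon=\{x\in\overline O:J(x)\le J_X+\varepsilon\}$ are neighbourhoods of $X$ and decrease to $X$ as $\varepsilon\to0$. For small $\varepsilon$ they lie in $O\cap T^{-1}(O)$. The descent property then gives $T(X_\varepsilon)\subset X_\varepsilon$. □

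As in proposition 4 of [1], any limit $x$ of (28) satisfies the KKT conditions

$$
\nabla J(x)\cdot(x'-x)\ge0\qquad\text{for all }x'\in\mathcal C. \tag{30}
$$

Indeed, $x_j\partial_jJ(x)=0$ by continuity. If $\partial_jJ(x)<0$, the positive sequence $x_j^{(p)}$ is eventually increasing, so that $x_j>0$, a contradiction.

For $\tau=0$, condition (30) characterizes the ML solutions. The next result shows what it still guarantees for $\tau>0$. By proposition 1, the bound is optimal up to a constant factor whenever $K_*/\lambda$ is large.

**Proposition 3.** *Under the assumptions of proposition 1, and for typical data, every point satisfying (30) has*

$$
P(x)\le C(\lambda+K_*).
$$

*In particular, this holds for every local minimum of $J$ and every limit of (28).*

**Proof.** Set $\hat\nu_i=s_i\hat Q_i=\langle\nu(s_i;t_i+r)\rangle$ and $u_i=\langle\ln Q(s_i;t_i+r)\rangle$. Taking $x'=x+\mathbf 1$ and $x'=x^\circ$ in (30), we get

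$$
\sum_i\hat Q_i\le N,\qquad \sum_i(\hat Q_i-1)(s_i-\lambda_i)\ge0. \tag{31}
$$

By (13), $\langle|r-k|^3\rangle\le C$. Averaging the bounds of lemma 1(b) therefore gives

$$
|\hat\nu_i-t_i-k+\sigma^2u_i|\le C,\qquad \hat\nu_i\le|t_i|+k_++s_i/2+C. \tag{32}
$$

The second inequality in (31) implies $\sum_is_i\le\sum_i\hat\nu_i+\kappa\lambda N$. Together with (32) and lemma 2(a), this yields

$$
\bar s\le2k_++C\lambda. \tag{33}
$$

It is thus enough to prove that $k\le CK_*$ under the assumption $k\ge\kappa\lambda+4K_*$.

Translation invariance of the integral in (11) gives $\langle e^{ND}\rangle=1$, so that $\langle ND\rangle\le0$ by Jensen's inequality. Moreover, $\langle r\rangle-r_0-\frac12\ge k/2$. From (12) and (31) we obtain

$$
\frac k{2\tau^2}\le-\sum_iu_i\le\sum_ie_i,\qquad e_i:=-u_i+\frac{(\hat Q_i-1)(s_i-\lambda_i)}k. \tag{34}
$$

Consider first the pixels with $\hat\nu_i<k/2$. Here $(\hat Q_i-1)(s_i-\lambda_i)\le\hat\nu_i+\lambda_i\le2k$. Since $t_i\ge-\sigma|g_i|$, equation (32) gives $\sigma^2e_i\le\sigma|g_i|-k/4$ for $\lambda_0$ large. Hence $e_i\le Cg_i^4/k^3$, and these pixels contribute at most $CN/k^3$ to (34).

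Now let $\hat\nu_i\ge k/2$, so that $s_i>0$. Using $\hat Q_i-1\ge\ln\hat Q_i$, we find

$$
e_i\le\big(\ln\hat Q_i-u_i\big)+\frac1k\Big[\hat\nu_i-s_i+(k+\lambda_i)\ln\frac{s_i}{\hat\nu_i}\Big]. \tag{35}
$$

To estimate the first term, set $w(r)=\nu(s_i;t_i+r)/\nu(s_i;t_i+k)$. By lemma 1(a), the denominator is at least $\hat\nu_i-C\ge k/3$, and

$$
|w-1|\le C|r-k|/k,\qquad |\ln w|\le C|r-k|.
$$

If $|w-1|\le1/2$, then $|\ln w|\le2|w-1|$. Otherwise $|r-k|\ge ck$, so that $|\ln w|\le C|r-k|^2/k$. It follows that

$$
0\le\ln\hat Q_i-u_i=\ln\langle w\rangle-\langle\ln w\rangle\le\langle w-1-\ln w\rangle\le\langle(w-1)\ln w\rangle\le C/k^2. \tag{36}
$$

For fixed $\hat\nu_i$, the square bracket in (35) is largest at $s_i=k+\lambda_i$, where it equals $d(k+\lambda_i,\hat\nu_i)$. By (7), (32) and (36),

$$
e_i\le\frac C{k^2}\big[1+(t_i-\lambda_i)^2+u_i^2\big].
$$

Again by (36), $u_i^2\le C(\hat Q_i+1/\hat Q_i)\le C(\hat Q_i+2s_i/k)$. The sum of the last expression over all pixels is at most $CN$, by (31) and (33).

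Using lemma 2(a), we conclude from (34) that $k/(2\tau^2)\le C\lambda N/k^2$, that is, $k\le CK_*$. □

## 4. Application to image deconvolution

### 4.1. Band-limited point spread functions

Let $R=S$ and let $H$ be the periodic convolution with a non-negative point spread function (PSF) of unit sum. Then $H\mathbf 1=h=\mathbf 1$, and the rank of $H$ is the number of discrete frequencies at which the transfer function does not vanish. Condition (1) therefore holds whenever the band occupies a fraction at most $\beta$ of the frequency grid. For a circular pupil sampled at the Nyquist rate, this fraction is asymptotically at most $\pi/4$.

In this setting $P(x)$ is the mean of $x-x^\circ$, so it is also a lower bound on the r.m.s. reconstruction error. Under (2), with $\lambda\ge\lambda_0$, we obtain the following conclusions with probability tending to one as $N\to\infty$.

- For fixed $\lambda$ and any fixed $\tau>0$, there are at least a constant times $N^{1/3}$ traps, and the largest flux error per pixel of a trap has exact order $N^{1/3}$.
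- For fixed $\tau$ and $\lambda=c\tau\sqrt N$, with $c$ small, there are at least a constant times $\sqrt N$ traps.
- For fixed $\lambda$, traps already exist when $\tau^2=C\lambda^2/N$, with $C$ large. The correlation between the read-out noise of two pixels is then $O(1/N)$, and its covariance matrix has bounded condition number.

### 4.2. Multiple-image deconvolution

Suppose that $M\ge2$ images of the same object are taken on the same grid, with non-negative PSFs of unit sum, and that they share the offset $\tau g_0$. This happens when one imperfect estimate of the bias level is subtracted from all of them. Then $H$ is obtained by stacking $M$ periodic convolution matrices, and its rank is at most $N/M$. Condition (1) holds with $\beta=1/2$. Under (2), with $\lambda\ge\lambda_0$, propositions 1–3 therefore apply without any assumption on the bands of the PSFs.

### 4.3. A uniform field

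Proposition 2 is a local statement. When the only unknown is the level of a uniform field, the failure of the iteration is global.

**Proposition 4.** *Let $H$ consist of the single column $\mathbf 1$, with $N\ge2$, $b=0$ and $x^\circ=\lambda\ge\lambda_0$. For typical data, the iteration (28) converges from every $x^{(0)}>0$. There are constants $c,C$ such that, if $\min\{x^{(0)},K_*\}\ge C\lambda$, then the limit is at least $c\min\{x^{(0)},K_*\}$ and is not an ML solution.*

**Proof.** Conditions (1) and (2) hold with $\beta=1/2$ and $\kappa=1$. The map $T$ is non-decreasing, because $\ln F$ is convex in $\ln x$. The iterates are therefore monotone. They are bounded by (29), and so they converge.

Set $K=\min\{x^{(0)}/(2C_0),\,c_0K_*\}$. For $C$ large we have $K\ge C_0\lambda$, and proposition 1 provides a fixed point $\hat x$ of $T$ with

$$
c_0K\le\hat x\le\lambda+C_0K\le x^{(0)}.
$$

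Since $T$ is non-decreasing, all the iterates are at least $\hat x$. By (18), their limit is not an ML solution if $C$ is large enough. □

## 5. Concluding remarks

The convexity theorem of [1], and the identification of the limits of the iteration with ML solutions, do not extend to general additive Gaussian noise. For bright and oversampled images, a correlation of order $1/N$ between pixels already produces spurious minima with high probability. When $K_*/\lambda$ is large, propositions 1 and 3 determine the largest flux error of these minima up to a constant factor.

The results have three limitations. First, the constants have not been estimated, and no numerical experiments are reported. Inequality (25) requires $\lambda$ to be large compared with $1/\gamma$, while $|\Theta''(0)|\sim8\pi^2e^{-4\pi^2\sigma^2}$ for large $\sigma$. The proof therefore says nothing about images of realistic size at the value $\sigma=10$ used in [1]. The natural setting for the effect is a detector with sub-electron read-out noise, such as those considered in [5].

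Second, the upper bound concerns the flux error only. We have not proved a matching upper bound on the number of traps.

Third, except for a uniform field, we have shown only that each trap confines an open set of initial guesses. Which minimum is reached from a constant initial image in a general deconvolution problem remains open.

## Appendix

**Proof of lemma 1.** Let $w_n$ be the probabilities proportional to $\pi_s(n)\phi_\sigma(t-n)$, let $E$ denote the corresponding expectation, and let $v$ be their variance.

(a) The identity $n\pi_s(n)=s\pi_s(n-1)$ and termwise differentiation give $\nu=sQ$, $\partial_s\ln f=Q-1$, and

$$
\sigma^2\partial_t\ln f=\nu-t,\qquad \sigma^2\partial_t\nu=v. \tag{A.1}
$$

For $s=0$ we have $\nu=v=0$ and $Q=e^{(t-1/2)/\sigma^2}$, so the bounds are immediate. For $s>0$ we have $\partial_t\ln Q=v/(\sigma^2\nu)$, and it suffices to prove $v\le\min\{C,\nu\}$.

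The weights satisfy $w_{n+1}w_{n-1}\le e^{-1/\sigma^2}w_n^2$. If $m$ is a mode, it follows that $w_{m\pm j}\le e^{-j(j-1)/(2\sigma^2)}$, whence $v\le E(n-m)^2\le C$. Next, the sequence

$$
a_n=\frac{(n+1)w_{n+1}}{w_n}=s\,e^{(t-n-1/2)/\sigma^2}
$$

is decreasing, with $Ea_n=\nu$ and $E(n+1)a_n=En^2$. Thus $v=\nu+\operatorname{Cov}(n,a_n)\le\nu$. This last inequality is also contained in lemma 2 of [1].

(b) Integrating the first identity in (A.1), we get

$$
\sigma^2\ln Q(s;t)=t-\tfrac12-\int_{t-1}^t\nu(s;u)\,du,
$$

and the first bound follows from $0\le\partial_t\nu\le C$. If $\nu\ge2\sigma^2$, then $-\sigma^2\ln Q=\sigma^2\ln(s/\nu)\le s/2$, which gives the second bound; otherwise that bound is trivial. If $t/3\le s\le3t$, then $(\nu-t)+\sigma^2\ln(\nu/t)$ is bounded. Its two terms have the same sign, so each of them is bounded.

(c) The first bound follows from $\pi_s(n)=e^{-s/2}2^n\pi_{s/2}(n)$ and $2^n\phi_\sigma(t-n)\le C2^t$. For the second one, we use

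$$
\pi_s(n)=\pi_n(n)e^{-d(n,s)},\qquad \pi_n(n)\le(n+1)^{-1/2}\le t^{-1/2}(1+|n-t|)^{1/2},
$$

$$
d(n,s)\ge(\sqrt n-\sqrt s)^2\ge\tfrac12(\sqrt s-\sqrt t)^2-(n-t)^2/t.
$$

The remaining series $\sum_n(1+|n-t|)^{1/2}e^{(n-t)^2/t}\phi_\sigma(t-n)$ is bounded for $t\ge4\sigma^2$.

(d) Since $\pi_{s+\varepsilon}$ is the convolution of $\pi_s$ and $\pi_\varepsilon$, we have $f(s+\varepsilon;t)\ge e^{-\varepsilon}(1+\varepsilon Q)f(s;t)$. By the concavity of the logarithm,

$$
\ln(1+\varepsilon Q)\ge\varepsilon\ln Q-(1-\varepsilon)\ln(1-\varepsilon)\ge\varepsilon\ln Q+\varepsilon-\varepsilon^2,
$$

which proves the first inequality in (8). The second one follows from

$$
\frac{f(s+\varepsilon;t)}{f(s;t)}=e^{-\varepsilon}E(1+\varepsilon/s)^n\ge e^{-\varepsilon}(1+\varepsilon/s)^\nu
$$

and $\ln(1+u)\ge u-u^2/2$ for $u\ge0$.

The ratio $\pi_{s+1}(n+1)/\pi_s(n)$ is smallest at $s=n$. Its value there is $e^{-1}(1+1/n)^n$, or $e^{-1}$ if $n=0$, and is at least $e^{-1/(n+1)}$. By Jensen's inequality, the left-hand side of (9) is at least $-E[1/(n+1)]$. Finally, $1+\nu\le(n+1)(1+|n-\nu|)$, so that $E[1/(n+1)]\le(1+\sqrt v)/(1+\nu)$.

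(e) Let $m=\lfloor t\rfloor$. For every integer $j\ge-m$ we have $\pi_s(m+j)/\pi_s(m)\le(s/m)^j$, and for fixed $j$ this ratio tends to one as $t\to\infty$ and $s/t\to1$. By dominated convergence, uniformly in $t-m\in[0,1)$, the variance $v$ differs by $o(1)$ from the variance of the distribution $\phi_\sigma(t-n)/\theta(t)$ on $\mathbb Z$. Both $\partial_t^2\ln f$ and $(\ln\theta)''$ equal $\sigma^{-4}$ times the respective variance, minus $\sigma^{-2}$. □

**Proof of lemma 2.** (a) The variable $(n_i-\lambda_i)^2$ has mean $\lambda_i$ and variance $\lambda_i+2\lambda_i^2$, while $g_i^4$ has mean 3 and finite variance. Chebyshev's inequality gives the first two bounds. Moreover, $|g_0|^3\le N$ with probability at least $1-C/N$, and then $|r_0|^3\le\tau^3N\le K_*^3$.

(b) By periodicity, the terms $(\ln\theta)''(t_i+r)=(\ln\theta)''(\sigma g_i+r)$ are independent and have mean $\Theta''(r)$. They are uniformly bounded, uniformly Lipschitz in $r$ and periodic. It suffices to apply Chebyshev's inequality on a sufficiently fine fixed grid in $[0,1]$.

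(c) Estimates of the distance between a random vector and a subspace are familiar from random matrix theory [8]. We give a direct proof of the version needed here.

The range of $H$ contains $Hx-r\mathbf 1$. If (c) fails, there is therefore a set $A\subset S$, with $\operatorname{card}A\ge(1-\alpha)N$, such that the polytope

$$
\{z\in V_A:\ |z_i+b_i-t_i|\le a\sqrt\lambda\ \text{ for all }i\in A\}
$$

is not empty, where $V_A$ is the restriction of the range of $H$ to the coordinates in $A$. This polytope is compact and so has a vertex $z$. Hence there is a set $B\subset A$, with $\operatorname{card}B=\dim V_A\le\beta N$, whose coordinates determine the elements of $V_A$ and such that $z_i=t_i-b_i\pm a\sqrt\lambda$ for $i\in B$.

There are at most $4^N$ choices of $A$, $B$ and the signs. For each choice, $z$ is a function of $\{t_i\}_{i\in B}$. At least $(1-\alpha-\beta)N=\alpha N$ further variables $t_i$, independent of these and of each other, must then fall in prescribed intervals of length $2a\sqrt\lambda$. The density of each $t_i$ is at most

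$$
\max_n\pi_{\lambda_i}(n)\,\max_t\theta(t)\le C/\sqrt\lambda.
$$

For $a$ small enough, the probability that (c) fails is thus at most $4^N(2aC)^{\alpha N}\le2^{-N}$. □
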